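# COUNTING AND ESTIMATING RIEMANNIAN BARYCENTRES

Claude

*Autonomous unpublished manuscript*

### Abstract

For a large sample from a continuous density on a compact Riemannian manifold, this paper determines how many Riemannian barycentres lie near a non-degenerate critical point of the population energy. Their number converges in distribution, and its mean has an explicit limit involving the cut locus. Near a non-degenerate population barycentre, the sample barycentre is asymptotically unique exactly when the density vanishes on the hypersurface part of the cut locus. When all the critical points are non-degenerate, Le's iteration with a small constant step still gives an asymptotically normal estimate from almost every starting point. No restriction is placed on the support, the curvature or the cut locus.

## 1. *Introduction*

A Riemannian barycentre of a probability measure $\mu$ is a *local* minimiser of its energy
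$$F(x)=\tfrac12\int d(x,y)^2\,d\mu(y).$$
If $\mu$ is supported in a suitably small ball, then that ball contains exactly one barycentre (Karcher [14], Kendall [15]), and this is the global minimiser (Afsari [1]). Le [16] gave an iteration for finding it; see also [2]. However, the usual models for directions, rotations and shapes have full support, so large samples from them lie in no such ball. For these samples, how many barycentres are there, and what does the iteration estimate?

Much is known about the global minimiser of the sample energy. It is almost surely unique for absolutely continuous data [4], and it satisfies a central limit theorem under smoothness assumptions [7]. On the circle, the density at the antipode alters the limiting variance [10, 19]. Hotz, Le and Wood [11] found the corresponding cut-locus term on compact manifolds, under additional hypotheses near the cut locus. Pal [22] extended their theorem to consistent selections of local minimisers; see also [21]. These limit theorems do not count the local minimisers. For smooth loss functions, non-degenerate population and sample minimisers correspond one-to-one [20], but this can fail for non-smooth losses [24], and the squared distance is not smooth.

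We give the count for every continuous density on every compact manifold, at each non-degenerate critical point $z$ of $F$. The energy turns out always to be $C^2$, with $\operatorname{Hess}F=H-J$, where $H$ is the expected Hessian of $\frac12d^2$ and $J\geqslant0$ is the cut-locus term. The expected number of sample barycentres near $z$ tends to
$$
\lambda(z)=\begin{cases}\dfrac{\det H(z)}{|\det(H(z)-J(z))|},&\text{if $H(z)$ is positive definite},\\[2mm]0,&\text{otherwise}\end{cases}\tag{1}
$$
(Theorem 1). We also identify the limiting distribution of this number in terms of a Poisson process of hyperplanes (Theorem 2).

Thus non-uniqueness can persist however large the sample, and sample barycentres can occur near a *maximum* of $F$. Asymptotic uniqueness near all non-degenerate barycentres characterises the manifolds whose cut and first conjugate loci coincide. On the other hand, the competing barycentres of a sample of size $n$ are only $O_P(1/n)$ apart. If all the critical points of $F$ are non-degenerate then, from almost every starting point, the iteration reaches this accuracy in $O(\log n)$ steps (Theorem 3).

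The counting uses the Kac–Rice method [5], which is applied to other non-smooth problems in [24]. The main difficulty here is to control the observations near the singular part of an arbitrary cut locus.

In what follows, $M$ is a compact, connected, smooth Riemannian manifold of dimension $m$ without boundary, and $\mu$ has a continuous density $\rho$. We write $F_n$ for the energy of the empirical measure of independent observations $Y_1,\dots,Y_n$ with law $\mu$, where $n\geqslant4$. The letter $K$ denotes positive constants independent of $n$, which may change from line to line.

## 2. *The Hessian of the energy*

Put $f(x,y)=\frac12d(x,y)^2$. A vector $v\in T_xM$ is *minimal from $x$ to $y$* if $\exp_xv=y$ and $|v|=d(x,y)$. The minimal vectors at $x$ form the closure of an open set $\mathcal D_x$, whose boundary has Lebesgue measure zero, and which $\exp_x$ maps diffeomorphically onto the complement of the cut locus.

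Hessian comparison (the estimate of [16, Section 2], read in the support sense at cut points) gives a constant $c\geqslant1$, depending only on $M$, such that
$$f(\exp_xu,y)\leqslant f(x,y)-\langle v,u\rangle+\tfrac12c|u|^2\tag{2}$$
whenever $v$ is minimal from $x$ to $y$. In particular, $K|x|^2-f(x,y)$ is convex in a small coordinate ball, with $K$ independent of $y$.

Let $\mathcal S_x$ be the set of points joined to $x$ by exactly two minimal geodesics, and conjugate to $x$ along neither. Let $\mathcal E_x$ be the rest of the cut locus; this is compact. Near a pair $(x,y)$ with $y\in\mathcal S_x$, the inverse function theorem gives
$$f=\min(f_1,f_2),\qquad \operatorname{grad}_xf_j=-v_j,\qquad\operatorname{grad}_yf_j=w_j.\tag{3}$$
Here the branches $f_j$ are smooth, and $v_j$ and $w_j$ are the initial and final velocities of the two geodesics, parametrised by $[0,1]$. Since $w_1\ne w_2$, the set $\mathcal S_x$ is a smooth hypersurface. Since the reversed geodesic flow is Lipschitz on compact sets,
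$$|v_1-v_2|\leqslant K|w_1-w_2|.\tag{4}$$

Write $\sigma$ for $(m-1)$-dimensional Hausdorff measure. We use two known facts, valid for every smooth metric and every $x$:
$$\sigma(\mathcal E_x)=0,\qquad\sigma(\mathcal S_x)<\infty.\tag{5}$$
For the first, see [6, 12, 18]; for the second, see [13].

The gradient of $f(\cdot,y)$ has bounded variation, so its derivative does not charge $\sigma$-null sets [3, Lemma 3.76]. By (3) and (5), the distributional Hessian of $f(\cdot,y)$ is therefore
$$\operatorname{Hess}_xf\,dx-\frac{(v_1-v_2)\otimes(v_1-v_2)}{|v_1-v_2|}\,d\sigma\big|_{\mathcal S_y},\tag{6}$$
where $\operatorname{Hess}_xf$ is the ordinary Hessian off the cut locus. For a bounded Borel function $\chi$, define
$$H_\chi(x)=\int_M\operatorname{Hess}_xf(x,y)\,\chi(y)\,dy,\qquad J_\chi(x)=\int_{\mathcal S_x}\frac{(v_1-v_2)\otimes(v_1-v_2)}{|w_1-w_2|}\,\chi\,d\sigma,$$
and put $H=H_\rho$ and $J=J_\rho$.

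**Lemma 1.** *These integrals converge absolutely, with bounds uniform in $x$. Given $z\in M$ and $\eta>0$, there is a neighbourhood $U$ of $\mathcal E_z$ such that, for all $x$ sufficiently near $z$,*
$$\operatorname{vol}(U)+\int_U\|\operatorname{Hess}_xf\|\,dy+\operatorname{tr}J_{1_U}(x)<\eta.$$

*Proof.* Differentiate $\exp_xv=y$ with $y$ fixed. This expresses $\operatorname{Hess}_xf$ as the product of $(d_v\exp_x)^{-1}$ and a bounded matrix. By Cramer's rule and a change of variables,
$$\int_U\|\operatorname{Hess}_xf\|\,dy\leqslant K\operatorname{Leb}\{v\in\overline{\mathcal D}_x:\exp_xv\in\overline U\}.$$
The right-hand side is bounded. By compactness, as $x\to z$ and $U$ shrinks to $\mathcal E_z$, the set on the right enters any prescribed neighbourhood of the null set $\partial\mathcal D_z$. Its measure therefore tends to zero.

Next, interchange the variables in (6), take the trace, and integrate against a smooth $\chi\geqslant0$. Using (2) and (4), we obtain, for every $x$,
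$$\operatorname{tr}J_\chi(x)\leqslant K\int_{\mathcal S_x}|w_1-w_2|\,\chi\,d\sigma\leqslant K\int_M(\chi+|\operatorname{grad}\chi|)\,dy.$$
The choice $\chi=1$ gives the uniform bound. By (5), finitely many open balls of radii $r_j$ cover $\mathcal E_z$, with $\sum r_j^{m-1}$ as small as we please. A sum of bump functions on the doubled balls gives a $\chi$ that is at least one near $\mathcal E_z$, and for which the last integral is at most $K\sum r_j^{m-1}$. $\square$

**Lemma 2.** *The energy $F$ is $C^2$, and $\operatorname{Hess}F=H-J$.*

*Proof.* On the hypersurface $\{f_1=f_2\}$ of $M\times M$, the coarea formula gives
$$|v_1-v_2|^{-1}d\sigma(x)\,dy=|w_1-w_2|^{-1}d\sigma(y)\,dx.$$
Integrating (6) thus shows that, in the sense of distributions,
$$\operatorname{Hess}\int f(\cdot,y)\chi(y)\,dy=H_\chi-J_\chi.\tag{7}$$

It remains to prove that $H$ and $J$ are continuous at each $z$. Write $\rho=\psi\rho+(1-\psi)\rho$, where $\psi$ is a cut-off function supported in $U$ and equal to one near $\mathcal E_z$. By Lemma 1, the first part contributes at most $\eta\sup\rho$ near $z$. On the support of the second, $f$ is locally either smooth or of the form (3), for $x$ near $z$. Its contributions are continuous, by a partition of unity and the implicit function theorem. $\square$

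The term $J$ is the correction found in [11]. Lemma 2 shows that it is the only one needed for a continuous density, whatever the cut locus.

A critical point $z$ of $F$ is *non-degenerate* if $\Gamma=H(z)-J(z)$ is invertible. When discussing such a point, we use normal coordinates centred at $z$, abbreviate $H(z)$ to $H$, and write $\Sigma$ for the covariance of $\exp_z^{-1}Y_1$.

## 3. *The expected number of barycentres*

By a *gradient* of $F_n$ at $x$ we mean any vector $-n^{-1}\sum v_i$, where $v_i$ is minimal from $x$ to $Y_i$. We call $x$ *stationary* if zero is a gradient there. By (2), every sample barycentre is stationary.

We need the following form of the classical local limit theorem. Here $\varphi_\Sigma$ is the centred normal density with covariance $\Sigma$.

**Lemma 3.** *For any family of uniformly bounded probability densities $q$ on $\mathbb R^m$ with uniformly bounded supports, $\sup q^{*k}\leqslant Kk^{-m/2}$. If members $q_n$ have means $\alpha_n$ with $\sqrt n\,\alpha_n\to\alpha$, and covariances tending to $\Sigma$, then $\Sigma$ is positive definite and*
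$$n^{m/2}q_n^{*n}(0)\longrightarrow\varphi_\Sigma(\alpha).$$

*Proof.* We have $1-|\hat q(\xi)|^2=\mathbb E(1-\cos\langle\xi,W\rangle)$, where $W$ is the difference of two independent variables with density $q$. The density and support of $W$ are uniformly bounded. Hence, for a sufficiently large $K$, the integrand is at least $\min(|\xi|^2,1)/K$ with probability at least $\frac12$. It follows that
$$|\hat q(\xi)|\leqslant\exp\{-\min(|\xi|^2,1)/K\}.$$
Also, $\int|\hat q|^2\leqslant K$ by Plancherel's theorem. In the Fourier inversion formula for $q^{*k}$, the region $|\xi|>1$ is therefore exponentially small. Rescaling the remaining integral gives the bound and, by dominated convergence, the limit. $\square$

The density $q_x$ of $\exp_x^{-1}Y_1$ is $\rho(\exp_xv)$ times the Jacobian of $\exp_x$, restricted to $\mathcal D_x$. These densities satisfy Lemma 3, and $q_x$ has mean $-\operatorname{grad}F(x)$. Let $Q_{n,x}$ be the image, under $Y_i=\exp_xv_i$, of the measure
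$$n^{m/2}q_x(v_1)\cdots q_x(v_n)\,dv_1\cdots dv_{n-1}\quad\text{on }\{v_1+\dots+v_n=0\}.$$

Divide the sample into two halves, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Integrating out one half and using Lemma 3 gives
$$Q_{n,x}(A)\leqslant K\,\mathbb P(A)\quad\text{if $A$ depends on only one half}.\tag{8}$$
If $\sum v_i=0$, then the sum over one of the halves differs from its mean by at least $n|\operatorname{grad}F(x)|/2$. Thus (8) and Hoeffding's inequality give
$$Q_{n,x}(M^n)\leqslant K\exp\{-n|\operatorname{grad}F(x)|^2/K\}.\tag{9}$$

**Lemma 4.** *Almost surely, the stationary points are finite in number, lie off the cut loci of the observations, and are non-degenerate critical points of $F_n$. For measurable $G\geqslant0$,*
$$\mathbb E\sum_{x\text{ stationary}}G(x,Y)=n^{m/2}\int_M\int G(x,Y)\,|\det\operatorname{Hess}F_n(x)|\,dQ_{n,x}(Y)\,dx.\tag{10}$$

*Proof.* The tuples $(x,v_1,\dots,v_n)$ with $\sum v_i=0$ form a manifold of dimension $nm$. Those with some $v_i\in\partial\mathcal D_x$ form a null subset, whose image in $M^n$ under the exponential map is also null. This proves the assertion about cut loci.

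Now fix $y_1,\dots,y_{n-1}$. Off the cut loci, $x$ is stationary exactly when $v_n=-\sum_{i<n}\exp_x^{-1}y_i$ belongs to $\mathcal D_x$ and $y_n=\exp_xv_n$. This defines a smooth map $x\mapsto y_n$ on an open set. Implicit differentiation of $\sum_i\exp_x^{-1}y_i=0$ shows that its absolute Jacobian is
$$n^m|\det\operatorname{Hess}F_n(x)|\,|\det d_{v_n}\exp_x|.$$
The area formula gives (10). Taking for $G$ the indicator that the Hessian is singular proves non-degeneracy. The stationary set is then closed and discrete, and so finite. $\square$

For a non-degenerate critical point $z$, let $B$ be a sufficiently small fixed open ball about $z$, and let $N_n(z)$ be the number of sample barycentres in $B$.

**Theorem 1.** *If $z$ is a non-degenerate critical point of $F$, then $\mathbb EN_n(z)\to\lambda(z)$, where $\lambda$ is given by (1). If all the critical points are non-degenerate, then the expected number of sample barycentres in $M$ tends to $\sum_z\lambda(z)$.*

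*Proof.* For a symmetric matrix $A$, put $\det_+A=\det A$ if $A$ is positive definite, and $\det_+A=0$ otherwise. This function is continuous, and $\det_+\operatorname{Hess}F_n\leqslant c^m$ by (2). To count barycentres in (10), we replace $|\det|$ by $\det_+$.

Substitute $x=s/\sqrt n$. By Lemmas 2 and 3, the total mass of $Q_{n,x}$ tends to $\varphi_\Sigma(\Gamma s)$. The average of $\operatorname{Hess}_xf(x,Y_i)$ over either half tends to $H$ in probability: the terms with $Y_i\notin U$ are uniformly bounded, and Lemma 1 makes the others small in $L^1$. By (8), $\operatorname{Hess}F_n(x)$ also tends to $H$ in $Q_{n,x}$-measure.

On $B$ we have $|\operatorname{grad}F(x)|\geqslant|x|/K$, so (9) supplies the dominating function $Ke^{-|s|^2/K}$. Hence
$$\mathbb EN_n(z)\longrightarrow{\det}_+H\int\varphi_\Sigma(\Gamma s)\,ds=\lambda(z).$$
Away from the critical points, (9) makes the integral exponentially small. $\square$

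Note that $z$ need not be a barycentre of $\mu$. On tori and other compact manifolds with non-positive curvature, and on the round real projective spaces, including $SO(3)$, the Hessian of $f(\cdot,y)$ is positive definite off the cut locus. There, every non-degenerate saddle and maximum of $F$ has $\lambda(z)>0$.

## 4. *The limiting distribution*

In this section, $z$ is a non-degenerate critical point at which $H$ is positive definite.

Let $\nu$ be the sum of the images of the measure $\rho\,|w_1-w_2|^{-1}d\sigma$ on $\mathcal S_z$ under the two maps $y\mapsto\pm(v_1-v_2)$. By (4) and (5), $\int|a|\,d\nu(a)<\infty$. Let $\Pi$ be a Poisson process on $T_zM\times(0,\infty)$ with intensity $d\nu(a)\,db$, and define
$$Z(u)=\tfrac12\langle Hu,u\rangle-\sum_{(a,b)\in\Pi}(\langle a,u\rangle-b)_+.\tag{11}$$
Almost surely, only finitely many of the hyperplanes $\langle a,u\rangle=b$ meet any bounded set. The local minimisers of $Z$ are precisely the zeros of its gradient off these hyperplanes. The origin is one of them, and each cell contains at most one. Let $N^*$ be their number.

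We compare $Z$ with $F_n$ as seen from a typical barycentre. Define a probability law for the pair $(x,Y)$ by
$$P_n^*(A)=\frac{\mathbb E\,\#\{\text{sample barycentres }x\in B:(x,Y)\in A\}}{\mathbb EN_n(z)}.$$
The proof of Theorem 1 shows that, with $s=\sqrt n\,x$, this law differs by $o(1)$ in total variation from
$$|\det\Gamma|\;dQ_{n,s/\sqrt n}(Y)\,ds,\qquad s/\sqrt n\in B.\tag{12}$$
If the sections $A_x$ of $A$ depend on only one half of the sample, then (8)–(10) also give, for every $S>0$,
$$P_n^*(A)\leqslant K\int_{|s|\leqslant S}\mathbb P(A_{s/\sqrt n})\,ds+Ke^{-S^2/K}.\tag{13}$$

In the next two lemmas, gradients are regarded as covectors and written in our coordinates. The first lemma deals with distances much larger than $1/n$.

**Lemma 5.** *For each $\varepsilon>0$ there is an $r>0$, independent of $B$, with the following property. Except on an event whose $P_n^*$-probability has upper limit tending to zero as $R\to\infty$, every gradient $g$ of $F_n$ at every point $x+h$ with $|h|\leqslant r$ satisfies*
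$$|g-\Gamma h|\leqslant\varepsilon(|h|+R/n).\tag{14}$$

*Proof.* First fix $x$, work under $\mathbb P$, and put
$$D(h,y)=f(x+h,y)-f(x,y)-\langle\nabla_xf(x,y),h\rangle.$$
We have $|D|\leqslant K|h|$ and $D\leqslant K|h|^2$, while $\mathbb ED(h,Y_1)\geqslant-K|h|^2$ by Lemma 2. Consequently,
$$\mathbb E|D|\leqslant K|h|^2,\qquad\mathbb ED^2\leqslant K|h|^3.$$

Let $\bar D$ be the average over one half of the sample. The functions $h\mapsto\tau^{-2}\bar D(\tau h)$ are uniformly semiconcave on $|h|<3$. If uniformly semiconcave functions converge on a dense set to a $C^1$ function, then their supergradients converge locally uniformly [23, Theorems 10.8 and 24.5]. There are therefore a finite set $T$ and an $\varepsilon'>0$ such that, if one of our functions is within $\varepsilon'$ of $\frac12\langle\Gamma h,h\rangle$ on $T$, its supergradients on $|h|\leqslant2$ are within $\varepsilon$ of $\Gamma h$.

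By Lemma 2, we may choose $r$ so that the expected values on $T$ are within $\varepsilon'/2$ of this quadratic whenever $|x|,\tau\leqslant r$. Chebyshev's inequality then bounds the probability of failure at scale $\tau$ by $K/(n\tau)$. The sum of these bounds over $\tau=2^jR/n\leqslant r$, $j\geqslant0$, is at most $K/R$.

Apply (13) to each half. Under $P_n^*$ we have $\nabla F_n(x)=0$, so $g$ is a convex combination of supergradients of the two averages $\bar D$. This proves (14). $\square$

**Lemma 6.** *Fix $R>0$. Under $P_n^*$, marks $(a_i,b_i)$ can be attached to some of the observations so that the following statements hold.*

(i) *The vector $\sqrt n\,x$ and the marks with $b_i\leqslant2R|a_i|$ converge jointly in law. The limits are independent, and are respectively $\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1})$ and the corresponding restriction of $\Pi$.*

(ii) *There are random numbers $\delta_n\to0$ in probability such that, for all $|u|\leqslant R$, every gradient $g$ of $F_n$ at $x+u/n$ satisfies*
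$$\Big|ng-Hu+\sum_{i\in I}a_i\Big|\leqslant\delta_n|u|.\tag{15}$$
*Here $I$ is a set containing every $i$ with $b_i<\langle a_i,u\rangle-\delta_n|a_i|$, and no $i$ with $b_i>\langle a_i,u\rangle+\delta_n|a_i|$.*

*Proof.* Choose $U$ as in Lemma 1. By taking a suitable metric neighbourhood of $\mathcal E_z$, we may assume that $\sigma(\partial U\cap\mathcal S_z)=0$.

We first treat the observations in $U$. For one half of the sample, consider the convex function
$$\Phi(x)=\frac1n\sum_{Y_i\in U}\{K|x|^2-f(x,Y_i)\}.$$
Its coordinate Laplacian is a positive measure. By (7) and Lemma 1, $\mathbb E\Delta\Phi\leqslant K\eta\,dx$ near $z$, with $K$ independent of $U$. Put
$$\mathcal M(x)=\sup_{0<\tau\leqslant4R/n}\tau^{-m}\Delta\Phi(\{x':|x'-x|<\tau\}).$$
If $\Phi$ is differentiable at $x$, then every subgradient $p$ at $x+h$, with $|h|\leqslant R/n$, satisfies
$$|p-\nabla\Phi(x)|\leqslant K\mathcal M(x)|h|.\tag{16}$$
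Indeed, subtract the tangent affine function at $x$. By Green's formula, the resulting non-negative convex function has mean at most $K\mathcal M(x)|h|^2$ on the ball of radius $4|h|$. The sub-mean inequality gives a bound of the same form for its supremum on the ball of radius $2|h|$, and convexity gives (16).

The weak Hardy–Littlewood maximal inequality gives, for fixed $S$ and large $n$,
$$\int_{|s|\leqslant S}\mathbb P\{\mathcal M(s/\sqrt n)>\sqrt\eta\}\,ds\leqslant KS^m\sqrt\eta.$$
Also, the proportion of observations in $U$ exceeds $\sqrt\eta$ with probability at most $K\sqrt\eta$. Apply (13) and (16) to both halves. The contribution of the observations in $U$ to $ng$ then differs from its value at $u=0$ by at most $K\sqrt\eta\,|u|$, except on an event whose upper limiting $P_n^*$-probability tends to zero with $\eta$.

We next treat the observations outside $U$. Near the compact set $\mathcal S_z\setminus U$, the two branches (3) are defined up to order. Label them so that $f_1(x,y)\leqslant f_2(x,y)$, and give $y$ the mark
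$$a=\nabla_x(f_1-f_2)(x,y),\qquad b=n(f_2-f_1)(x,y).$$
At the remaining points outside $U$, there is a single smooth branch $f_1=f$, and no mark. For fixed $U$, the branches have bounded derivatives up to order three, and $|a|$ is bounded away from zero.

Fix $s$ and let $x=s/\sqrt n$. Given a continuous, compactly supported function $\zeta\geqslant0$ of the mark, put $\psi_n(y)=e^{-\zeta(a,b)}$, with $\psi_n=1$ at unmarked points. Since $|\operatorname{grad}_y(f_1-f_2)|=|w_1-w_2|$, the coarea formula gives
$$n\int(1-\psi_n)\,d\mu\longrightarrow\Lambda=\iint(1-e^{-\zeta(a,b)})\,d\nu_U(a)\,db,$$
where $\nu_U$ is defined using $\mathcal S_z\setminus U$. Multiplying $q_x$ by $\psi_n\circ\exp_x$ and renormalising changes its mean and covariance by $O(1/n)$. Hence Lemma 3 gives
$$\int\prod_i\psi_n(Y_i)\,dQ_{n,x}\longrightarrow e^{-\Lambda}\varphi_\Sigma(\Gamma s).$$
The factor $e^{-\Lambda}$ is a Poisson Laplace functional. By (12), this proves (i) with $\nu_U$ in place of $\nu$.

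By Taylor's formula, the law of large numbers and (13), the sum of the gradients of the first branches changes by $(H+O(\eta)+o_P(1))u$ between $x$ and $x+u/n$. Moreover,
$$n(f_2-f_1)(x+u/n,Y_i)=b_i-\langle a_i,u\rangle+O(1/n).$$
Let $I$ consist of the observations for which $g$ uses the second branch. There are $O_P(1)$ possible such observations, and each changes $ng$ by $-a_i+O(|u|/n)$. Since $\nabla F_n(x)=0$, we obtain (ii) with $\delta_n=K\sqrt\eta+o_P(1)$, outside the exceptional event above.

Finally, let $\eta\to0$ and let $U$ shrink to $\mathcal E_z$, sufficiently slowly with $n$. On $\{b\leqslant2R|a|\}$, the intensities $d\nu_U\,db$ converge in total variation to the finite intensity $d\nu\,db$. This diagonal choice proves the lemma. $\square$

We can now prove the main result.

**Theorem 2.** *Let $z$ be a non-degenerate critical point of $F$ at which $H$ is positive definite.*

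(i) *The number $N^*$ of local minimisers of (11) is almost surely finite. The variables $N_n(z)$ converge in distribution, with*
$$\mathbb P\{N_n(z)=k\}\longrightarrow\frac{\lambda(z)}k\,\mathbb P\{N^*=k\},\qquad k\geqslant1.\tag{17}$$
*The sample barycentres in $B$ are within $O_P(1/n)$ of one another.*

(ii) *Suppose that $z$ is a barycentre of $\mu$, in which case $H\geqslant\Gamma>0$ automatically. With probability tending to one, $B$ contains a sample barycentre, and all the stationary points in $B$ are sample barycentres. Every measurable choice $\hat x_n$ among them satisfies*
$$\sqrt n\,\exp_z^{-1}\hat x_n\ \Longrightarrow\ \mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1}).\tag{18}$$
*Furthermore, $\mathbb P\{N_n(z)=1\}\to1$ if and only if $\rho$ vanishes on $\mathcal S_z$.*

*Proof.* Let $\gamma$ be the least singular value of $\Gamma$. Take $\varepsilon=\gamma/4$ in Lemma 5, and take $B$ of diameter less than $r$. On the event (14), every stationary point in $B$ is within $R/n$ of $x$.

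Couple the marks in Lemma 6 with $\Pi$ so that they converge. By (15), any limit $u$ of rescaled stationary points satisfies $Hu=\sum_Ia_i$, where
$$\{i:b_i<\langle a_i,u\rangle\}\subseteq I\subseteq\{i:b_i\leqslant\langle a_i,u\rangle\}.$$
Given the $a_i$, the $b_i$ have densities. So, almost surely, none of the finitely many points $H^{-1}\sum_Ia_i$ lies on one of these hyperplanes. Thus $u$ is a local minimiser of $Z$. Conversely, near any local minimiser $u_0$ of $Z$ with $|u_0|<R$, formula (15) reads $ng=H(u-u_0)+o(1)$. Hence there is a sample barycentre within $o(1/n)$ of $x+u_0/n$.

We must still rule out several stationary points converging to the same $u_0$. Call a barycentre *$\delta$-isolated* if no other stationary point lies within $\delta/n$ of it. The probability that a hyperplane of $\Pi$ meets $\{|u|\leqslant2\delta\}$ is at most $K\delta$. When none does, the set $I$ is eventually empty for $|u|\leqslant\delta$, and (15) excludes any zero other than $u=0$. Therefore
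$$\limsup_nP_n^*\{x\text{ is not $\delta$-isolated}\}\leqslant K\delta.\tag{19}$$

In any sample, the number of barycentres that are both $\delta$-isolated and within $R/n$ of all the others in $B$ is bounded in terms of $R/\delta$. By (14) and (19), the expected number of remaining barycentres has arbitrarily small upper limit. Thus the variables $N_n(z)$ are uniformly integrable. By (19), the event that *some* barycentre in $B$ is not $\delta$-isolated has upper limiting $\mathbb P$-probability at most $K\delta$. The law of the sample under $P_n^*$ has density $N_n(z)/\mathbb EN_n(z)$. So the upper limiting $P_n^*$-probability of this event also tends to zero with $\delta$.

It follows that, with probability tending to one, each $u_0$ corresponds to exactly one stationary point, and this point is a barycentre. Letting $R\to\infty$ and using (14) again, we see that $N^*$ is finite and that $N_n(z)$ converges in law to $N^*$ under $P_n^*$. Now (17) follows from
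$$k\,\mathbb P\{N_n(z)=k\}=\mathbb EN_n(z)\;P_n^*\{N_n(z)=k\},$$
and tightness gives convergence at $k=0$.

For any event $A$ determined by the sample,
$$\mathbb P(A\cap\{N_n(z)\geqslant1\})\leqslant\mathbb EN_n(z)\,P_n^*(A).$$
This transfers to $\mathbb P$ the bound on the distances between barycentres and, when $N_n(z)\geqslant1$, the absence of other stationary points.

Suppose now that $z$ is a barycentre. The uniform convergence of $F_n$ to $F$ gives $\mathbb P\{N_n(z)\geqslant1\}\to1$. Summing (17), we obtain
$$\lambda(z)\,\mathbb E(1/N^*)=1.\tag{20}$$
For a bounded Lipschitz function $G$, we may replace $G(\sqrt n\,\hat x_n)$ by its average over the barycentres in $B$, with error $o_P(1)$. The expectation of that average is
$$\mathbb EN_n(z)\int\frac{G(\sqrt n\,x)}{N_n(z)}\,dP_n^*.$$
The independence in Lemma 6(i), together with (20), gives (18).

Finally, by (17) and (20), asymptotic uniqueness is equivalent to $\lambda(z)=1$. As $H=\Gamma+J(z)$ with $\Gamma>0$ and $J(z)\geqslant0$, this means that $J(z)=0$. By continuity, that is equivalent to $\rho=0$ on $\mathcal S_z$. $\square$

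Note that $\operatorname{Hess}F_n(\hat x_n)$ tends to $H$, rather than to the matrix $\Gamma$ in (18). A confidence ellipsoid based on the sample Hessian is thus asymptotically too small in volume by the factor $\lambda(z)$, which is exactly the limiting expected number of barycentres.

On the circle of length $2\pi$, the law (17) is explicit. At a non-degenerate barycentre, $H=1$ and $J=\beta$, where $\beta=2\pi\rho(z+\pi)<1$. On each side of the origin, the minimisers of $Z$ correspond to the returns to zero of a random walk with steps $\operatorname{Poisson}(\beta)-1$. The two walks are independent. If $p$ is their return probability, then $\mathbb P\{N^*=k\}=k(1-p)^2p^{k-1}$, and (20) forces $p=\beta$. Hence
$$\mathbb P\{N_n(z)=k\}\longrightarrow(1-\beta)\beta^{k-1}.$$
For a product density on a product of circles, the limiting probability of uniqueness near $z$ is accordingly $\prod_j(1-\beta_j)$.

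**Corollary.** *The following conditions on $M$ are equivalent.*

(a) *For every continuous density and every non-degenerate barycentre $z$, we have $\mathbb P\{N_n(z)=1\}\to1$.*

(b) *Along every geodesic, the cut point is the first conjugate point.*

*They hold on compact simply connected symmetric spaces, including the planar shape spaces $\mathbb CP^k$. They fail whenever $M$ is not simply connected. Among surfaces, they hold only on round spheres.*

*Proof.* Every $x$ is a non-degenerate barycentre of some positive continuous density. To see this, mix a small multiple of the uniform law with a law concentrated near $x$, chosen to make the gradient vanish at $x$, and use Lemma 2. Thus (a) says that every $\mathcal S_x$ is empty, which certainly follows from (b).

Conversely, if $\mathcal S_x$ is empty, then the cut locus is $\sigma$-null by (5). Every non-empty open part of $\partial\mathcal D_x$ has positive $\sigma$-measure, as radial projection shows. So $\exp_x$ cannot be a local diffeomorphism at any point of $\partial\mathcal D_x$, and (b) holds.

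For simply connected symmetric spaces, (b) is Crittenden's theorem [8]. If a cut locus is $\sigma$-null, then every loop can be perturbed into its complement, which is a cell, so $M$ is simply connected. On a surface, the cut locus is connected, and so is a single point if it has zero length. When this holds at every point, $M$ is a Wiedersehen surface, and is round by Green's theorem [9]. $\square$

## 5. *Finding a Riemannian barycentre*

Consider the iteration of [16] with a constant step:
$$x_{k+1}=\exp_{x_k}(-t\,g_k),\tag{21}$$
where $g_k$ is any gradient of $F_n$ at $x_k$. The failure of uniqueness turns out not to affect its first-order statistical accuracy.

**Theorem 3.** *There is a $t_0>0$, depending only on $M$, with the following property. Suppose that all the critical points of $F$ are non-degenerate, and fix $t\in(0,t_0]$. For almost every starting point $x_0$, there is a barycentre $z$ of $\mu$ such that, with probability tending to one, (21) converges to a sample barycentre $\hat x_n$ near $z$. This estimate satisfies (18) and, for some $K$ depending on $M$, $\mu$ and $t$,*
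$$\sup_{k\geqslant K\log n}d(x_k,\hat x_n)=O_P(1/n).$$
*If $\mu$ has only one barycentre, then $\hat x_n$ is within $O_P(1/n)$ of the global minimiser of $F_n$.*

*Proof.* For $t\leqslant1/c$, inequality (2) gives
$$F_n(x_{k+1})\leqslant F_n(x_k)-\tfrac12t|g_k|^2.$$
As in [16], it follows that $g_k\to0$. Limits of minimal vectors are minimal, so every limit point is stationary. The steps tend to zero and the stationary set is almost surely finite, so the iteration converges. For the same reason, every orbit of the population map
$$T(x)=\exp_x(-t\operatorname{grad}F(x))$$
converges to a critical point of $F$.

To exclude saddles and maxima, we use the stable manifold argument of [17]. By Lemma 2, $T$ is $C^1$. Choose $t_0<1/(2c)$ so small that $T(x)$ is always within the injectivity radius of $x$, and $\operatorname{Hess}_xf(x,T(x))\geqslant\frac12$. This choice depends only on $M$, because $|\operatorname{grad}F|\leqslant\operatorname{diam}M$. The derivative of $T$ is the product of an invertible derivative of $\exp_x$ and the positive definite matrix
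$$\operatorname{Hess}_xf(x,T(x))-t\operatorname{Hess}F(x).$$
So $T$ is a local diffeomorphism. At a critical point that is not a barycentre, $dT=I-t\Gamma$ is hyperbolic and has an eigenvalue greater than one. Its local stable manifold is null, as are all the iterated preimages of that manifold. Thus, for almost every $x_0$, the population orbit converges to a barycentre $z$.

By the strong law and the convexity facts used in Lemma 5, the gradients of $F_n$ converge uniformly to $\operatorname{grad}F$ almost surely. Hence, after a fixed number of steps, (21) is in any prescribed neighbourhood of $z$ with probability tending to one.

Let $x$ be a sample barycentre in $B$, and put $h_k=x_k-x$. Apply Lemma 5 with $\varepsilon=\gamma/4$, transferring it to $\mathbb P$ by the definition of $P_n^*$. In normal coordinates on a ball of radius $r$, the step (21) is $-tg_k+O(rt|g_k|)$. Also, $\|I-t\Gamma\|\leqslant1-t\gamma$. After reducing $r$ if necessary, (14) therefore gives
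$$|h_{k+1}|\leqslant(1-t\gamma/2)|h_k|+KR/n.$$
The iterates remain in a compact subset of $B$, and are within $O(R/n)$ of $x$ after $O(\log n)$ steps. The exceptional probability is arbitrarily small for large $R$ and $n$. By Theorem 2, their limit is a sample barycentre with probability tending to one, and it satisfies (18).

If $z$ is the only barycentre of $\mu$, then the global minimiser of $F_n$ lies in $B$ with probability tending to one. The last assertion follows from Theorem 2(i). $\square$
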